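# Performance and Scalability Limits of a Moving Slack Bus in Resistive HVDC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreasson, Tegling, Sandberg and Johansson showed that the voltage variance under a slack bus grows like $n$ on a chain of $n$ buses and like $\log n$ on a planar lattice. We determine how much is gained if the controlling role can be handed from one terminal to another. The network is resistive, with equal capacitances, white-noise disturbances and no current limits. At a fixed average handover rate, the optimal variance on a chain is $\Theta(n^{1/2})$ for a moving slack bus, and $\Theta(n^{1/3})$ if the active terminal may inject any current. On the unit-resistance square lattice, the coefficient of $\log n$ falls from $1/(4\pi)$ to exactly $1/(8\pi)$ and $1/(16\pi)$, respectively. These lower bounds cover nonlinear, centralized and state-dependent handover rules. For arbitrary connected networks and schedules chosen in advance, we bound the moving slack bus above and below by droop control with a limited total gain. For such schedules we also determine the optimum over arbitrary currents, up to universal constants, from the Laplacian spectrum. State-dependent schedules improve that optimum by at most a factor $O(\log n)$, and an example attains this order.

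## I. Introduction

The voltages of a multi-terminal high-voltage DC (MTDC) grid can be regulated by one terminal, the slack bus, or by all terminals together, as in droop control. Andreasson et al. [1] compared these strategies in an $\mathcal H_2$ metric. They found that droop control keeps the mean voltage variance bounded on every network, whereas a slack bus fails to do so on one- and two-dimensional lattices. Related limits are known for consensus networks without leaders [2] and with fixed leaders [3], [4].

The slack bus of [1] is restricted in three ways. Only one terminal acts, it is always the same terminal, and it only holds its own voltage at the nominal value. This paper asks how far the scaling laws improve when the last two restrictions are removed.

Moving a controller through a network is not a new idea. Work on switched pinning gives conditions for stability [5], [6], and covariance formulas exist for given Markov switching networks [7]. Time-varying actuators have been studied through controllability Gramians [8], [9] and stabilizability [10]. Riccati bounds are available for the dual problem of sensor scheduling [11], [12]. To our knowledge, this literature does not give the optimal variance as a function of network size and switching rate. State-dependent schedules need separate arguments, since they make the voltages non-Gaussian and beat periodic schedules even for a scalar system [13].

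We obtain three main results, for an average of at most $r$ handovers per unit time.

1. On every connected network, a moving slack bus can match any droop controller of total gain $r/2$. With a schedule chosen in advance, it cannot beat the best droop controller of total gain $r+\Delta$ by more than a universal factor. Here $\Delta$ is the largest total line conductance at a bus.
2. With arbitrary currents and a schedule chosen in advance, the optimal variance is within universal factors of $\frac1{2n}\sum_{i=1}^{n-1}(\lambda_{i+1}+r/i)^{-1}$, where the $\lambda_i$ are the Laplacian eigenvalues. The largest possible gain from state-dependent schedules is of order $\log n$.
3. For $1\le r\le n$, we find matching upper and lower bounds over all schedules on chains with bounded resistances and on the unit square lattice (Table I). In particular, no controller that uses one terminal at a time at a bounded handover rate is scalable on these networks.

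Section II sets up the problem. Section III treats general networks, and Section IV treats lattices. Section V gives the example for the logarithmic factor, and Section VI concludes.

## II. Model and problem setup

### A. Notation

The network is a connected graph on $n\ge2$ buses with line conductances $g_{ij}=1/R_{ij}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $\Delta=\max_iL_{ii}$. We write $R^{\rm eff}_{ij}$ for effective resistance, $e_i$ for the $i$th unit vector and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural.

The *walk* is the Markov chain that jumps from $i$ to $j$ at rate $g_{ij}$, independently of all other randomness. It preserves counting measure. Expectation over a walk started at $x$ is denoted by $\mathbf E_x$.

### B. Model

As in [1], the lines are resistive and the capacitances are equal. We choose units in which the capacitances are 1. The voltage deviations obey

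$$dV=-LV\,dt+dW+dU,\qquad V(0)=0. \tag{1}$$

Here $W$ is a standard Brownian motion in $\mathbb R^n$, and $U_i(t)$ is the charge injected by converter $i$ up to time $t$. The process $U$ is right-continuous with left limits, so impulses are allowed. Controllers are causal, that is, adapted to a filtration for which $W$ is a Brownian motion.

### C. Droop control

Droop control is $dU=-KV\,dt$ with a nonzero diagonal matrix $K=\operatorname{diag}(K_i)\succeq0$. Its *total gain* is $\operatorname{tr}K$.

### D. Single-terminal control

A *schedule* is a right-continuous, piecewise constant process $s(t)$ with values in the set of buses. Its jumps are called *handovers*, and $N(t)$ counts those in $(0,t]$. The schedule has *rate at most* $r$ if $\limsup_{t\to\infty}\mathrm EN(t)/t\le r$. It is *prescribed* if it is independent of $W$. A prescribed schedule may be random.

A *single-terminal controller* is a pair $(s,U)$ such that $U_i$ is constant on $[a,b]$ whenever $s\ne i$ throughout $(a,b]$. The injected current may depend on all past voltages, even when the schedule is prescribed.

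### E. Moving slack bus control

A *moving slack bus* is a single-terminal controller that enforces $V_{s(t)}(t)=0$. The receiving bus is discharged at each handover and stays grounded until the next. A constant schedule gives the slack bus of [1].

### F. Performance metric

We use the mean variance per bus,

$$J=\limsup_{t\to\infty}\frac1{nt}\int_0^t\mathrm E\|V(\tau)\|^2\,d\tau .$$

For stable linear time-invariant loops this is the squared $\mathcal H_2$ norm of [1]. Droop control gives $J=\frac1{2n}\operatorname{tr}(L+K)^{-1}$. For a uniform gain $k$, and for the best allocation of a total gain $\kappa$ (compare [3]), we write

$$J_{\rm dr}(k)=\frac1{2n}\sum_{i=1}^n\frac1{\lambda_i+k},\qquad D(\kappa)=\min_{\operatorname{tr}K\le\kappa}\frac1{2n}\operatorname{tr}(L+K)^{-1}.$$

A fixed slack bus at $s$ gives $J=\frac1{2n}\sum_xR^{\rm eff}_{xs}$. The Kirchhoff index formula $\sum_{x<y}R^{\rm eff}_{xy}=n\sum_{i\ge2}1/\lambda_i$ shows that some $s$ achieves

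$$J\le\frac1n\sum_{i=2}^n\frac1{\lambda_i}. \tag{2}$$

Let $J_{\rm sl}(r)$ be the infimum of $J$ over moving slack buses of rate at most $r$. Let $J_{\rm any}(r)$ be the infimum over all single-terminal controllers of rate at most $r$. A superscript "pre" restricts the infimum to prescribed schedules.

## III. $\mathcal H_2$ performance in general networks

### A. The moving slack bus

Corollary 2 of [1] states that droop control beats the slack bus for every positive gain. Some condition on the gain is needed, because $J_{\rm dr}(k)\ge1/(2nk)$. Our first theorem identifies how much droop gain a slack bus is worth.

**Theorem 1 (Slack bus versus droop).** *For every connected network and every $r>0$,*

$$\tfrac1{136}\,D(r+\Delta)\le J^{\rm pre}_{\rm sl}(r)\le D(r/2).$$

*Proof.* Condition on a prescribed schedule. Then $V(t)=\int_0^t\Phi(t,\tau)\,dW(\tau)$, where $\Phi$ is a product of grounded heat kernels. Thus $\Phi_{xy}(t,\tau)$ is the probability that the walk, run backward in time from $x$ at time $t$, is at $y$ at time $\tau$ without having met the slack bus.

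*Upper bound.* Given $K$, hand over to bus $i$ at the points of a Poisson process of rate $2K_i$, independently for each $i$. This schedule has rate at most $2\operatorname{tr}K$.

Write $\Phi_{xy}^2$ as a probability for two independent walks $X,X'$. Given their paths, the probability that no Poisson point falls on either is at most

$$\exp\Big(-\int2\max(K_X,K_{X'})\Big)\le\exp\Big(-\int K_X\Big)\exp\Big(-\int K_{X'}\Big).$$

The Feynman–Kac formula gives $\mathrm E\,\Phi_{xy}(t,\tau)^2\le[e^{-(L+K)(t-\tau)}]_{xy}^2$. Summing over $x,y$ and integrating over $\tau$ yields $\mathrm E\|V(t)\|^2\le\frac12\operatorname{tr}(L+K)^{-1}$.

*Lower bound.* Let $p_i$ be the expected fraction of time spent at bus $i$, and $r_i$ the expected rate of handovers to $i$. We take these as limits along a common sequence of horizons tending to infinity. Then $\sum p_i=1$ and $\sum r_i\le r$. Put $\kappa=r+\Delta$ and

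$$b_i=r_i+\tfrac12\sum_jg_{ij}(p_i+p_j),\qquad\text{so that}\quad\sum_ib_i\le\kappa .$$

Let $o$ maximize $p_i$. Set $K_o=9\kappa$, and $K_i=8b_i$ for $i\neq o$. Write $A=L+K$ and $G=A^{-1}$.

Add the droop $K$ to the system with the moving slack bus, and let $\Sigma(t)$ be the resulting covariance given the schedule. Both the droop and the slack bus only kill walks. Hence $0\le\Sigma\le G/2$ entrywise, and $\mathrm E\operatorname{tr}\Sigma$ is at most $\mathrm E\|V\|^2$ in the original system.

Row and column $s$ of $\Sigma$ vanish. Between handovers, $\dot\Sigma=\Pi(I-A\Sigma-\Sigma A)\Pi$ with $\Pi=I-e_se_s^T$. Therefore

$$\frac d{dt}\operatorname{tr}(G\Sigma)=\operatorname{tr}G-G_{ss}-2\operatorname{tr}\Sigma-2\sum_jg_{sj}(\Sigma G)_{js}.$$

Here $2(\Sigma G)_{js}\le(G^2)_{js}\le\frac12[(G^2)_{jj}+(G^2)_{ss}]$. A handover to $i$ lowers $\operatorname{tr}(G\Sigma)$ by at most $2(\Sigma G)_{ii}\le(G^2)_{ii}$. Since $\operatorname{tr}(G\Sigma)$ is bounded, averaging over time and over the schedule gives

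$$2nJ\ge\sum_i(1-p_i)G_{ii}-\sum_ib_i(G^2)_{ii}.$$

The second sum is at most $\frac18\operatorname{tr}(GKG)\le\frac18\operatorname{tr}G$. For $j\ne o$ we have $p_j\le\frac12$ and

$$G_{jj}\ge1/A_{jj}\ge1/(9\kappa)\ge G_{oo}.$$

So the first sum is at least $\frac12(\operatorname{tr}G-G_{oo})\ge\frac14\operatorname{tr}G$.

As $\operatorname{tr}K\le17\kappa$, we obtain $J\ge D(17\kappa)/8$. Finally, $D(a\kappa)\ge D(\kappa)/a$ for $a\ge1$, because $L+aK\preceq a(L+K)$. ∎

The two bounds are within a universal factor of each other when $r\ge\Delta$.

The next lemma covers state-dependent schedules. Let $Z(\tau)=\int_0^\tau e^{-L(\tau-t)}dW(t)$ be the uncontrolled response. For $T>0$, let $Z_*$ be the supremum of $|Z_y(\tau)|$ over $\tau\le T$ and over the buses $y$ visited by a walk of duration $T$. Define

$$m_T^2=\max\Big\{\max_x\mathrm EZ_x(T)^2,\ \frac1n\sum_x\mathrm E\,\mathbf E_xZ_*^2\Big\}.$$

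**Lemma 2 (State-dependent slack bus).** *Let $T>0$ and $\eta=(1+(r+\Delta)T)/n$. Then*

$$\sqrt{J_{\rm sl}(r)}\ge\sqrt{J_{\rm dr}(1/(2T))}-4\eta^{1/6}m_T .$$

*Proof.* Fix a window $[a,a+T]$, and start $Z$ at time $a$. Without control, the final state would be $F=e^{-LT}V(a)+Z(T)$.

Fix also a realization of the noise and the schedule. The difference $V-Z$ solves the noise-free heat equation away from the slack bus, and equals $-Z$ on it. Run the walk $X$ backward from $x$ at time $a+T$. Let $\mathcal M$ be the event that it meets the slack bus in the window, and let $q_x$ be the probability of $\mathcal M$. Applying the Feynman–Kac formula between handovers gives

$$F_x-V_x(a+T)=\mathbf E_x\big[(V_{X_T}(a)+Z^{\rm met})\,1_{\mathcal M}\big],$$

where $Z^{\rm met}$ is the value of $Z$ at the place and time of the first meeting. By Cauchy–Schwarz,

$$|F_x|\le|V_x(a+T)|+\sqrt{q_x}\Big[\big(\mathbf E_xV_{X_T}(a)^2\big)^{1/2}+\big(\mathbf E_xZ_*^2\big)^{1/2}\Big]. \tag{3}$$

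A first meeting happens at the start of the walk, at a handover, or when the walk jumps onto the slack bus. Since the walk preserves counting measure,

$$\sum_xq_x\le1+N(a+T)-N(a)+\Delta T,\qquad\sum_x\mathbf E_xV_{X_T}(a)^2=\|V(a)\|^2.$$

We now average over $x$, over all randomness and over $a\in[0,t]$, and let $t\to\infty$. Put $\epsilon=\eta^{1/3}$, and call $x$ *good* if $q_x\le\epsilon$. By Markov's inequality, the average fraction of buses that are not good is at most $\epsilon^2$.

Let $b=m_T^2/\epsilon$ and $\sigma_x^2=\mathrm EZ_x(T)^2$. By causality, $Z$ is independent of $V(a)$. Shifting a centered Gaussian variable makes its absolute value stochastically larger. Using also $\min(u,b)\ge u-u^2/(4b)$, we get

$$\mathrm E\min(F_x^2,b)\ge\mathrm E\min(Z_x(T)^2,b)\ge\sigma_x^2-\frac{3\sigma_x^4}{4b}\ge\sigma_x^2-\epsilon m_T^2 .$$

So the average of $F_x^21_{\{x\text{ good}\}}$ is at least $\sigma^2-2\epsilon m_T^2$, where

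$$\sigma^2=\frac1n\sum_x\sigma_x^2=\frac1n\sum_i\int_0^Te^{-2\lambda_it}dt\ge J_{\rm dr}(1/(2T)).$$

Minkowski's inequality, applied to (3) on the good buses, yields

$$\sigma-\sqrt{2\epsilon}\,m_T\le\sqrt J+\sqrt\epsilon\,(\sqrt J+m_T).$$

If $\sqrt J\le m_T$, the claim follows. Otherwise $\sqrt J>m_T\ge\sigma$. ∎

### B. Arbitrary currents

The following controller performs the randomized coordinate descent of [14] on a Riccati cost-to-go, in the spirit of stochastic scheduling [11].

**Lemma 3 (Achievable performance).** *Let $\theta>0$ and $P=\big(L+(L^2+\theta^2I)^{1/2}\big)^{-1}$. Some single-terminal controller with a prescribed schedule of rate at most $\theta^2\operatorname{tr}P$ achieves $J\le\frac1n\operatorname{tr}P$.*

*Proof.* At Poisson rate $\theta^2P_{ii}$, hand over to bus $i$ and inject the charge $-(PV)_i/P_{ii}$. This lowers $V^TPV$ by $(PV)_i^2/P_{ii}$. Since $2LP+\theta^2P^2=I$, Itô's formula gives

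$$\frac d{dt}\mathrm E\,V^TPV=\operatorname{tr}P-\mathrm E\|V\|^2 .$$

Integrate, and use $V^TPV\ge0$. ∎

For the converse we prove a pathwise inequality. We then account for the choice of schedule by an entropy argument of the kind used in [15].

**Lemma 4 (Converse).** *Let $r,\theta>0$, $z\ge\pi r/\theta$ and $B=\sum_{i\ge2}\theta/(\lambda_i+2\theta)$. Then*

$$2n\theta J^{\rm pre}_{\rm any}(r)\ge B-\frac z2,\qquad 2n\theta J_{\rm any}(r)\ge B-2z\log\big(en(1+1/z)\big).$$

*Proof.* *Step 1: one window.* Suppose that the entries of $U$ outside a set $S$ are constant on $[a,a+T]$. For $j\ge1$, put $\omega_j=j\pi/T$ and $\phi_j(t)=\sqrt{2/T}\sin\omega_j(t-a)$. Testing (1) against $\phi_j$ gives

$$\int_a^{a+T}(\phi_jL-\phi_j'I)V\,dt=\xi_j+v_j .$$

The vectors $\xi_j=\int\phi_j\,dW$ are independent standard Gaussians. The vector $v_j=-\int\phi_j'U\,dt$ is supported on $S$.

Each $\phi_j$ vanishes at both ends of the window. Hence, for each $\lambda$, the functions $(\lambda\phi_j-\phi_j')/(\lambda^2+\omega_j^2)^{1/2}$ are orthonormal. Let $\Gamma_j=(L^2+\omega_j^2I)^{-1/2}$, and let $\Pi_j$ project orthogonally onto $(\Gamma_j\mathbb R^S)^\perp$. Bessel's inequality in each eigendirection of $L$ gives

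$$\int_a^{a+T}\|V\|^2dt\ge\sum_j\|\Gamma_j(\xi_j+v_j)\|^2\ge\sum_j\xi_j^T\Gamma_j\Pi_j\Gamma_j\xi_j=:Q_S. \tag{4}$$

By interlacing, the nonzero eigenvalues of $\Gamma_j\Pi_j\Gamma_j$ dominate the numbers $(\lambda_i^2+\omega_j^2)^{-1}$, $i>|S|$.

*Step 2: a fixed set.* Take $T=\pi/\theta$. For $y\ge1$,

$$\sum_{j\ge1}\frac1{y^2+j^2}\ge\frac\pi{2y}-\frac1{2y^2}\ge\frac\pi{2(y+1)}.$$

Use this with $y^2=1+\lambda_i^2/\theta^2$, together with $\log(1+1/u)\ge1/(1+u)$. For a deterministic nonempty $S$ we obtain

$$\begin{aligned}-\log\mathrm Ee^{-\theta^2Q_S/2}&\ge\frac12\sum_{i>|S|}\sum_{j\ge1}\log\Big(1+\frac{\theta^2}{\lambda_i^2+j^2\theta^2}\Big)\\&\ge\frac\pi4\sum_{i>|S|}\frac\theta{\lambda_i+2\theta}\ge\frac\pi4\Big(B-\frac{|S|-1}2\Big).\end{aligned}$$

*Step 3: the choice of schedule.* Assume $J<\infty$, and take $m$ consecutive windows starting at time 0. A *record* $\gamma$ lists the initial bus and, for each window $l$, the number $N_l$ of handovers and their targets in order. It determines the active sets $S_l$, and $|S_l|\le1+N_l$. Define

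$$Y_\gamma=\sum_{l=1}^m\Big[\frac\pi4\Big(B-\frac{N_l}2\Big)-\frac{\theta^2}2Q_{S_l}\Big],$$

where $Q_{S_l}$ is computed in window $l$. The windows carry independent noise, so $\mathrm Ee^{Y_\gamma}\le1$ for each fixed $\gamma$.

Let $\hat\gamma$ be the realized record. For a prescribed schedule, Jensen's inequality gives $\mathrm EY_{\hat\gamma}\le0$. For a general schedule, consider the weights

$$\mu(\gamma)=\frac1n\prod_{l=1}^m\frac1{1+z}\Big(\frac z{(1+z)n}\Big)^{N_l},$$

which sum to at most 1. Then $\mathrm E[\mu(\hat\gamma)e^{Y_{\hat\gamma}}]\le\sum_\gamma\mu(\gamma)\mathrm Ee^{Y_\gamma}\le1$. Jensen's inequality now gives

$$\mathrm EY_{\hat\gamma}\le\log n+mz+\mathrm EN(mT)\log\big(n(1+1/z)\big).$$

Divide by $m$, let $m\to\infty$, and use (4) and $rT\le z$. This yields

$$2n\theta J\ge B-\frac z2-\frac4\pi z\log\big(en(1+1/z)\big),$$

where the last term is absent for prescribed schedules. Since $\frac12+\frac4\pi<2$, both claims follow. ∎

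This proof does not use causality, so the bounds hold even if the disturbances are known in advance.

The two lemmas match in terms of the quantity

$$\Psi(r)=\frac1{2n}\sum_{i=1}^{n-1}\frac1{\lambda_{i+1}+r/i}.$$

This is the droop formula over the nonzero modes, with gain $r/i$ on the $i$th of them.

**Theorem 5 (Optimal single-terminal control).** *For every connected network and every $r>0$,*

$$\tfrac1{57}\Psi(r)\le J^{\rm pre}_{\rm any}(r)\le12\,\Psi(r),\qquad J_{\rm any}(r)\ge\tfrac16\Psi(400\,r\log n).$$

*In particular, $J^{\rm pre}_{\rm any}(r)/J_{\rm any}(r)=O(\log n)$ with a universal constant.*

*Proof.* *Upper bound.* If $\lambda_2\ge r/4$, then (2) gives $J\le10\Psi(r)$. Otherwise $\psi:=2nr\Psi(r)\ge4/5$.

In that case, choose $\theta$ in Lemma 3 so that $\theta^2\operatorname{tr}P=r$, which is possible by continuity. Put $y=r/\theta$, so that $r\operatorname{tr}P=y^2$. We have $P\preceq(L+\theta I)^{-1}$ and

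$$\frac1{\lambda_{i+1}+\theta}\le\frac1{\lambda_{i+1}+r/i}+\frac{(y-i)_+}r\qquad(i\ge1).$$

The zero mode contributes $1/\theta=y/r$. Summing,

$$y^2\le\psi+\sum_{i\ge0}(y-i)_+\le\psi+\tfrac12(y+\tfrac12)^2\le\psi+\tfrac34y^2+\tfrac38 .$$

Thus $y^2\le4\psi+\frac32\le6\psi$, and $J\le y^2/(nr)\le12\Psi(r)$.

*Lower bounds.* Given $\rho>0$, set $\theta=\min_{1\le i<n}\max(\lambda_{i+1},\rho/i)$. If the minimum is attained at $i_0$, then

$$B\ge i_0/3\ge\tfrac13\max(1,\rho/\theta).$$

Also $\lambda_{i+1}+2\theta\le3(\lambda_{i+1}+\rho/i)$ for every $i$, so $B/(2n\theta)\ge\Psi(\rho)/3$.

For $\epsilon>0$, take $\rho=3\pi r/\epsilon$ and $z=\epsilon B$. Then $z\ge\pi r/\theta$ and $z\ge\epsilon/3$.

For prescribed schedules choose $\epsilon=1$. For general schedules choose $\epsilon=1/(40\log n)$, and note that $en(1+120\log n)\le n^{10}$ for $n\ge2$. In both cases Lemma 4 gives $2n\theta J\ge B/2$, and hence $J\ge\Psi(\rho)/6$.

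The claims follow because $\Psi$ is decreasing and $\Psi(ar)\ge\Psi(r)/a$ for $a\ge1$. ∎

## IV. Performance scaling in lattice networks

We now turn to the lattices on which [1] found the slack bus not to be scalable.

**Assumption 1 (Lattices).** The network is one of the following.

- *Dimension $d=1$.* It is a chain or its $h$-fuzz: buses $i,j\in\{1,\dots,n\}$ are joined when $0<|i-j|\le h$. The resistances satisfy $0<\underline R\le R_{ij}\le\overline R$.
- *Dimension $d=2$.* It is the $\sqrt n\times\sqrt n$ square lattice with unit resistances.

In this section, the positive constants $c,C$ and all implied constants depend only on $h,\underline R,\overline R$.

**Theorem 6 (Optimal scaling).** *Let Assumption 1 hold with $n$ sufficiently large. Let $1\le r\le n$ and $\nu=n/r$. Then the optimal variances are those in Table I, both over prescribed schedules and over all schedules. The upper bounds $O(\nu^{1/2})$ and $O(\nu^{1/3})$ hold on every connected network with line resistances at most $\overline R$.*

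**Table I.** Optimal mean voltage variance, with $\nu=n/r$. The orders in the first row are those of [1].

| Controller | $d=1$ | $d=2$ |
|---|---|---|
| Best fixed slack bus | $\Theta(n)$ | $\frac1{4\pi}\log n+O(1)$ |
| Moving slack bus | $\Theta(\nu^{1/2})$ | $\frac1{8\pi}\log\nu+O(\log\log n)$ |
| Any single-terminal controller | $\Theta(\nu^{1/3})$ | $\frac1{16\pi}\log\nu+O(\log\log n)$ |

The proof uses two standard inequalities.

- *Dudley's inequality* [16, Sec. 8.1]. Let $Z$ be a centered continuous Gaussian process that vanishes at some index. Let $\mathcal N(u)$ be the number of balls of radius $u$, in the $L^2$ metric of $Z$, needed to cover the index set. Then $(\mathrm E\sup Z^2)^{1/2}\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$.
- *The Lyons–Zheng inequality* [17]. For the walk $X$ started from the uniform distribution and any $f\in\mathbb R^n$, we have $\mathrm E\sup_{t\le T}(f_{X_t}-f_{X_0})^2\le CT\,f^TLf/n$.

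*Proof.* *Step 1: upper bounds on all networks.* Let $k\ge n^{-2}$. The entry $[(L+kI)^{-1}]_{xx}$ is the resistance from $x$ to ground when every bus has a shunt conductance $k$.

Take a subtree with $q=\lceil k^{-1/2}\rceil$ buses that contains $x$. Send a unit current from $x$ through it, with $1/q$ leaving at each bus. Thomson's principle [18] gives

$$[(L+kI)^{-1}]_{xx}\le(q-1)\overline R+\frac1{qk}\le(\overline R+1)k^{-1/2}. \tag{5}$$

Theorem 1 now gives $J^{\rm pre}_{\rm sl}(r)\le J_{\rm dr}(1/(2\nu))\le C\nu^{1/2}$.

In Lemma 3, (5) bounds the variance by $(\overline R+1)\theta^{-1/2}$ and the rate by $n(\overline R+1)\theta^{3/2}$. The choice $\theta=((\overline R+1)\nu)^{-2/3}$ gives $J^{\rm pre}_{\rm any}(r)\le C\nu^{1/3}$.

We also record two estimates for the process $Z$ of Lemma 2. Diagonalizing $L$ and using (5) gives, for $0<\delta\le n$,

$$\begin{aligned}\mathrm E(Z_x(\tau)-Z_y(\tau))^2&\le\tfrac12R^{\rm eff}_{xy},\\ \mathrm E(Z_x(\tau+\delta)-Z_x(\tau))^2&\le\int_0^\delta[e^{-Lt}]_{xx}dt\le e\,[(L+I/\delta)^{-1}]_{xx}\le C\sqrt\delta.\end{aligned} \tag{6}$$

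*Step 2: arbitrary currents, $d=1$.* The Laplacian of an $h$-fuzz on $\ell$ buses is at most $C$ times that of the unit path. Its $i$th eigenvalue is therefore at most $C(i-1)^2/\ell^2$.

Put $\ell=(2h+1)\lceil\nu^{1/3}\rceil$ and $T=\nu/(8\ell)$, so that $T=\Theta(\ell^2)$. Take $\lfloor n/\ell\rfloor$ disjoint blocks of $\ell$ consecutive buses. Consider a window of length $T$, with active set $S$.

A block $\mathcal B$ that avoids $S$ is itself a network of the form (1). Its only inputs besides the noise are the line currents at its $2h$ end buses. Apply (4) to $\mathcal B$ with these end buses as the input set, and keep the top eigendirection of the term $j=1$. This gives

$$\int\|V_{\mathcal B}\|^2dt\ge\frac{\zeta_{\mathcal B}^2}{C\ell^{-4}+\pi^2T^{-2}}\ge c\,\ell^4\zeta_{\mathcal B}^2 .$$

Here $\zeta_{\mathcal B}$ is a standard Gaussian variable, defined for every block from the noise alone.

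At most $|S|$ blocks meet $S$. Hence, for every realization,

$$\int\|V\|^2dt\ge c\,\ell^4\Big(\sum_{\mathcal B}\min(\zeta_{\mathcal B}^2,1)-|S|\Big).$$

Since $\mathrm E\min(\zeta_{\mathcal B}^2,1)>\frac12$, averaging over consecutive windows gives

$$nTJ\ge c\,\ell^4\big(\tfrac12\lfloor n/\ell\rfloor-1-rT\big).$$

As $rT=n/(8\ell)$, we conclude that $J_{\rm any}(r)\ge c\nu^{1/3}$.

*Step 3: the slack bus, $d=1$.* Let $1\le T\le n$. At least $n/\sqrt T$ eigenvalues are at most $C/T$, so $J_{\rm dr}(1/(2T))\ge c\sqrt T$.

We claim that $m_T^2\le C\sqrt T$. Let $\chi$ be the largest displacement of the walk from its starting point $x$, and put $w=\chi+\sqrt T$. By (6), the set $\{y:|y-x|\le\chi\}\times[0,T]$ has $L^2$ diameter at most $C\sqrt w$. For $u\le1$, it is covered by $Cu^{-6}$ balls of radius $u\sqrt w$.

Given the walk, Dudley's inequality therefore yields $\mathrm EZ_*^2\le Cw$. The Lyons–Zheng inequality with $f_i=i$ yields $\frac1n\sum_x\mathbf E_x\chi\le C\sqrt T$. Finally, $\mathrm EZ_x(T)^2\le C\sqrt T$ by (6). This proves the claim.

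Take $T=\alpha\nu$ with a small constant $\alpha>0$. Then $\eta\le1/n+(1+\Delta)\alpha$. If $T\ge1$, Lemma 2 gives

$$\sqrt{J_{\rm sl}(r)}\ge(c-C\eta^{1/6})\,T^{1/4}\ge\tfrac c2T^{1/4}.$$

If $T<1$, then $\nu$ is bounded, and Step 2 suffices because $J_{\rm sl}\ge J_{\rm any}$.

*Step 4: upper bounds, $d=2$.* The eigenvalues are $4\sin^2(p_1/2)+4\sin^2(p_2/2)$, with $p_1,p_2\in\frac\pi{\sqrt n}\{0,\dots,\sqrt n-1\}$. This expression increases in each coordinate, is comparable to $\|p\|^2$, and equals $\|p\|^2+O(\|p\|^4)$.

Compare the sums below with integrals over $[0,\pi]^2$. The terms on the axes contribute $O(1+1/(nk))$. Thus, uniformly for $1/(2n)\le k\le1$,

$$J_{\rm dr}(k)=\frac1{8\pi}\log\frac1k+O(1),\qquad\frac1{2n}\sum_i\frac1{\max(\lambda_i,k)}=\frac1{8\pi}\log\frac1k+O(1). \tag{7}$$

The upper bound for the moving slack bus follows from Theorem 1.

For arbitrary currents, use Lemma 3 with $\theta=(\nu\log n)^{-1/2}$. The eigenvalues of $P$ are at most $1/\max(2\lambda_i,\theta)$. By (7),

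$$\frac1n\operatorname{tr}P\le\frac1{16\pi}\log\nu+O(\log\log n).$$

For large $n$ this is at most $\log n$, so the rate is at most $r$.

*Step 5: lower bounds, $d=2$.* We may assume $\nu\ge\log^{12}n$, since otherwise the error terms absorb the main terms.

For arbitrary currents, use Lemma 4 with $\theta=(\log n/\nu)^{1/2}$ and $z=\pi r/\theta\ge1$. It gives

$$J_{\rm any}(r)\ge J_{\rm dr}(2\theta)-\frac1{4n\theta}-\frac{\pi\log(2en)}{\nu\theta^2}=\frac1{16\pi}\log\nu-O(\log\log n).$$

For the slack bus, take $T=\nu/\log^{12}n$. The normalized cosine eigenvectors have entries of size at most $2/\sqrt n$. So (7) gives $\mathrm EZ_x(\tau)^2\le C\log n$ for $\tau\le T$.

By (6), the full index set of buses and times in $[0,T]$ has $\mathcal N(u)\le n(1+Cnu^{-4})$. Dudley's inequality gives $m_T\le C\log n$, and hence $\eta^{1/6}m_T=O(1/\log n)$. Lemma 2 and (7) now give

$$J_{\rm sl}(r)\ge\frac1{8\pi}\log T-O(1)=\frac1{8\pi}\log\nu-O(\log\log n).$$

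*Step 6: the fixed slack bus.* Recall that $J=\frac1{2n}\sum_xR^{\rm eff}_{xs}$. For $d=1$, we have $R^{\rm eff}_{xs}=\Theta(|x-s|)$, as in [1].

For $d=2$, the upper bound follows from (2) and from (7) with $k=1/n\le\lambda_2$. For the lower bound, Rayleigh's monotonicity law bounds $R^{\rm eff}_{xs}$ below by the resistance in $\mathbb Z^2$. For $x\ne s$ that resistance is $\frac1\pi\log\|x-s\|+O(1)$ [19]. Summing over $x$ completes the proof. ∎

On a chain, the variance can thus be kept bounded if and only if the handover rate is at least of order $n$. On both lattices, the optimal scaling for a slack bus is attained by passing the role to a uniformly random bus, without any measurements.

## V. Example

State-dependent schedules change none of the entries of Table I. The next construction shows that the logarithm in Theorem 5 is nevertheless necessary when resistances are unrestricted.

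**Proposition 7 (Logarithmic gain).** *There are connected networks with $n\to\infty$ on which $J^{\rm pre}_{\rm any}(1)/J_{\rm any}(1)=\Omega(\log n)$.*

*Proof.* *The network.* Let $p$ be large and $M=5^p$. Let $\mathcal W$ be a maximal $\frac12$-separated set of nonnegative unit vectors in $\mathbb R^p$ that contains a strictly positive vector. A volume comparison gives $|\mathcal W|\le M$.

Every $x\in\mathbb R^p$ has a positive or negative part of norm at least $\|x\|/\sqrt2$. Hence some $w\in\mathcal W$ satisfies

$$|w^Tx|\ge\big(\tfrac1{\sqrt2}-\tfrac12\big)\|x\|\ge\|x\|/5. \tag{8}$$

Put $\bar w=w/\|w\|_1$, so that $\|\bar w\|\ge p^{-1/2}$.

Take $p$ cliques of $M^6$ buses each, with unit conductances. For each $w\in\mathcal W$, add one bus and join it to every bus of clique $a$ with conductance $\bar w_a/M^2$, for $a=1,\dots,p$. The network is connected, and $\log n=\Theta(p)$.

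*The spectrum.* Vectors supported on one clique with zero sum are eigenvectors, with eigenvalues at least $M^6$. Their orthogonal complement consists of the vectors $v=(x,y)$ with value $x_a/M^3$ on clique $a$ and value $y_w$ at bus $w$. For these, $\|v\|^2=\|x\|^2+\|y\|^2$ and

$$v^TLv=M^4\sum_{w,a}\bar w_a(x_a/M^3-y_w)^2 .$$

This is at most $\|x\|^2/M$ when $y=0$, and equals $M^4\|y\|^2$ when $x=0$. By the min–max principle, this subspace carries $p$ *slow* eigenvalues of size at most $1/M$, and $|\mathcal W|$ eigenvalues of size at least $M^4$.

It follows that $2n\Psi(1)\ge p(p-1)/4$. Theorem 5 gives $nJ^{\rm pre}_{\rm any}(1)=\Omega(p^2)$.

*The choice of terminal.* Let $\Pi$ project onto the slow eigenspace, and put $\beta_w=\Pi e_w$. Let $v=(x,y)$ be a slow unit vector. From $|(Lv)_w|\le1/M$ we get

$$|y_w-M^{-3}\bar w^Tx|\le M^{-5}.$$

In particular, $\|x\|=1-o(1)$ as $p\to\infty$. Since $y_w=\beta_w^Tv$, maximizing over $v$ also gives $\|\beta_w\|\le(1+o(1))M^{-3}\|\bar w\|$.

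By (8), for large $p$ every slow vector $v$ therefore admits a $w$ with

$$|\beta_w^Tv|\ge\tfrac16\|\beta_w\|\,\|v\|,\qquad\|\beta_w\|\ge\frac1{6M^3\sqrt p}.$$

*The controller.* At each integer time, put $v=\Pi V$ and hand over to such a bus $w$. Inject the constant current $u=-\beta_w^Tv/\|\beta_w\|^2$ for one time unit.

After a time $t\le1$, the slow component equals $v+tu\beta_w$, plus an error of norm at most $2\|v\|/M$, plus independent centered noise of mean square at most $p$. Moreover,

$$\|v+tu\beta_w\|\le\|v\|,\qquad\|v+u\beta_w\|^2\le\tfrac{35}{36}\|v\|^2.$$

For large $p$ each step is thus a uniform contraction plus noise. Hence $\sup_t\mathrm E\|\Pi V(t)\|^2=O(p)$ and $\sup_t\mathrm Eu^2=O(p^2M^6)$.

All other modes decay at rate at least $M^4$. Their response to the control has mean square at most $M^{-8}\sup_t\mathrm Eu^2=o(1)$. Their response to the noise has mean square at most $p/2+M/(2M^4)$. Altogether $nJ_{\rm any}(1)=O(p)$, and the ratio is $\Omega(p)=\Omega(\log n)$. ∎

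## VI. Summary and conclusions

We determined how far the slack bus scaling laws of [1] can be improved while only one terminal acts at a time. At a fixed handover rate, the growth exponent on a chain falls from $1$ to $1/2$ for a moving slack bus, and to $1/3$ for arbitrary currents. On the unit square lattice, each of these two steps halves the coefficient of $\log n$. No handover rule improves these exponents or coefficients.

The upper bounds rely on ideal converters that can transfer charge instantaneously. The lower bounds on $J_{\rm any}$ remain valid under current limits, minimum dwell times or communication constraints, since these only shrink the class of controllers. For general networks, the comparison with optimally allocated droop gains in Theorem 1 is proved for prescribed schedules only. A matching characterization of the state-dependent slack bus on such networks is left open.
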